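\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathbf e}

\title{\bfseries Asymptotically Sharp Conditioning of Multiscale Sampling for Sparse Mellin Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

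\begin{document}
\maketitle

\begin{abstract}
We determine how the number of sampling scales governs the stability of sparse Mellin recovery on dense grids. A sum of $k$ complex powers is observed in a fixed window on $s$ geometric grids, each with a number of points of order $n$. The exponents have bounded real parts and imaginary parts up to $n^\lambda$, where $\lambda>1$ is not an integer. They may cluster, collide and cancel. We let $n\to\infty$ with $k$ and $s$ fixed. If the grid densities are proportional to the square roots of distinct squarefree integers, or to almost any fixed numbers, then the worst-case noise amplification stays bounded once $s>\lambda\log_2k$. As $s/\log k\to\infty$, it is asymptotic to $(u+\sqrt{u^2+4})/2$, where $u=\lfloor\lambda\rfloor\sqrt k/s$. In this regime no choice of scales gains more than the factor $\lfloor\lambda\rfloor$. Thus order $\sqrt k$ scales are necessary and sufficient for an amplification that does not grow with $k$. The convergence in $n$ is not effective.
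\end{abstract}

\section{Introduction}

A finite superposition of power laws,
\begin{equation}\label{eq:model}
f(x)=\sum_{\ell=1}^{k}a_\ell x^{\alpha_\ell},
\qquad a_\ell,\alpha_\ell\in\C,
\end{equation}
restricts on a geometric grid $x_0q^m$ to an exponential sum with nodes $q^{\alpha_\ell}$. Hankel methods recover these nodes, but one grid sees $\operatorname{Im}\alpha_\ell$ only modulo $2\pi/|\log q|$. A wider band therefore calls for several ratios $q_1,\ldots,q_s$. The basic design question is how many are needed and how much noise they tolerate.

Deng and Yang \cite{DY} study exact recovery from two incommensurate scales. They assume that the nodes stay distinct on each grid and can be paired across the grids, and they leave open the multiscale analysis of clustered Vandermonde systems. Assumptions of this kind cannot simply be dropped. If $\gamma_j=2\pi\mathrm i/\log q_j$ and $x_0=1$, then $1+x^{\gamma_1+\gamma_2}$ and $x^{\gamma_1}+x^{\gamma_2}$ agree on both grids. A uniform theory has to account for spectra that cancel in a different way at every scale.

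The standard uniform guarantees use a number of scales at least proportional to the number of terms. For $r$ frequencies, the generalized Chinese remainder theorem covers a range given by the product of $\lceil s/r\rceil$ moduli \cite{Xia,XZX}. The deterministic Fourier algorithms of \cite{Iwen} use enough grids to isolate every frequency on most of them. Collisions can also be undone with shifted copies of one grid \cite{CuytLee}, and independent random points need few samples in total \cite{RV}, but these are different sampling patterns. For a single grid without aliasing, the conditioning of clustered nodes is well understood \cite{BDGY,BGY,LiLiao,LiuZhang}.

We consider $s$ grids with a common base point, each with a number of points of order $n$ in a fixed window. The exponents are arbitrary subject to $|\operatorname{Re}\alpha_\ell|\le B$ and $|\operatorname{Im}\alpha_\ell|\le n^\lambda$, where $\lambda>1$ is not an integer. Let $\kappa_n$ be the largest ratio between the $L^2$ norm of a sum \eqref{eq:model} on the window and the root mean square of its samples. For $k=2r$ this is, within a factor of two, the minimax noise amplification for $r$-term sums. Suppose that the grid densities are $n\sqrt{b_1},\ldots,n\sqrt{b_s}$ with distinct squarefree $b_j$, or $n\theta_1,\ldots,n\theta_s$ with $\theta$ outside a null set. Our main result, Theorem~\ref{thm:main}, shows that $\limsup_n\kappa_n$ is finite for $s>\lambda\log_2k$. It also shows that $\liminf_n\kappa_n$ and $\limsup_n\kappa_n$ are both of the form
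\begin{equation}\label{eq:law}
(1+o(1))\,\frac{u+\sqrt{u^2+4}}{2},
\qquad u=\frac{\lfloor\lambda\rfloor\sqrt k}{s},
\end{equation}
where $o(1)$ refers to $s/\log k\to\infty$ with $\lambda$ fixed. For arbitrary scales, even ones whose ratios depend on $n$, the same expression with $u=\sqrt k/s$ is a lower bound. The square-root scales are therefore asymptotically optimal for $1<\lambda<2$, and optimal within the factor $\lfloor\lambda\rfloor$ in general. We also find the exact limit of the constant in the reverse inequality.

For these scales and fixed $\lambda$, three thresholds emerge. Stability begins at order $\log k$ scales, the amplification becomes independent of $k$ at order $\sqrt k$, and sampling becomes nearly isometric only beyond order $k$. Pairwise counting of collisions detects only the last threshold. All these statements take $n\to\infty$ first; they concern the number of scales and do not minimize the total number of samples.

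The proof passes to a limit in which aliasing at each scale is congruence modulo a rational subspace. We show that these subspaces form a subspace design in the sense of coding theory \cite{GK}. This step uses Schmidt's subspace theorem \cite{Schmidt}, together with a metric theorem and a symmetry argument of Aka, Breuillard, Rosenzweig and de Saxc\'e \cite{ABRS}. An entropic Brascamp--Lieb inequality then limits the total cancellation. The use of that inequality for subspace designs is due to Brakensiek, Chen, Dhar and Zhang \cite{BCDZ}, who applied it to list recovery. A second estimate limits the cancellation on small sets of components, and the two together give the constant in \eqref{eq:law}.

Section~\ref{sec:limit} reduces the sampling problem to a finite one. Section~\ref{sec:arith} treats the arithmetic of the scales, and Section~\ref{sec:cancel} proves the cancellation estimates. Section~\ref{sec:main} contains the matching examples, the main theorems, and their consequences for recovery and resolution. Appendix~\ref{sec:entropy} proves the entropy inequality.

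\section{Geometric sampling and cluster limits}
\label{sec:limit}

Fix $x_0>0$, $B\ge0$, $\lambda>1$, and integers $k\ge2$ and $s\ge1$. Let $\cM_k(n)$ be the set of sums \eqref{eq:model} with at most $k$ terms and exponents in
$$
\Omega_n=\{\alpha\in\C:\ |\operatorname{Re}\alpha|\le B,\ |\operatorname{Im}\alpha|\le n^\lambda\}.
$$
We put $x=x_0e^{-t}$ and $w_\ell=a_\ell x_0^{\alpha_\ell}$, and from now on write $f(t)=\sum_\ell w_\ell e^{-\alpha_\ell t}$. The window is $0\le t\le1$. The norm of $L^2(0,1)$, which is that of $L^2([x_0/e,x_0],dx/x)$, is denoted by $\|f\|$.

\begin{definition}
An \emph{$s$-scale design} consists of densities $\nu_j=\nu_j(n)$, $1\le j\le s$, such that all $\nu_j/n$ remain in a compact subset of $(0,\infty)$. The sampling ratios are $q_j=e^{-1/\nu_j}$, so that $x_0q_j^m$ corresponds to $t=m/\nu_j$. Set
$$
\|f\|_{q_j}^2=\frac1{\nu_j}\sum_{0\le m<\nu_j}|f(m/\nu_j)|^2,
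\qquad
\|f\|_{\bm q}^2=\frac1s\sum_{j=1}^s\|f\|_{q_j}^2,
$$
and define
\begin{equation}\label{eq:constants}
\kappa_n=\sup_{0\ne f\in\cM_k(n)}\frac{\|f\|}{\|f\|_{\bm q}}\in(0,\infty],
\qquad
\Lambda_n=\sup_{0\ne f\in\cM_k(n)}\frac{\|f\|_{\bm q}}{\|f\|}.
\end{equation}
\end{definition}

Write $\ee(t)=e^{2\pi\mathrm it}$. For $\Phi\in C^1[0,1]$, integration and summation by parts give
\begin{equation}\label{eq:orth}
\left|\int_0^1\ee(\xi t)\Phi(t)\,dt\right|\le\frac{C\|\Phi\|_{C^1}}{|\xi|},
\qquad
\left|\frac1\nu\sum_{0\le m<\nu}\ee\Bigl(\frac{\xi m}\nu\Bigr)\Phi\Bigl(\frac m\nu\Bigr)\right|
\le\frac{C\|\Phi\|_{C^1}}{\dist(\xi,\nu\Z)},
\end{equation}
with an absolute constant $C$. In the limit, two frequencies thus interact on a grid only if their difference stays within bounded distance of $\nu\Z$.

To express this linearly, let $\cN$ be an infinite set of values of $n$. Let $\cV_\lambda$ be the $\Q$-vector space of real sequences $(\xi_n)_{n\in\cN}$ with $\xi_n=O(n^\lambda)$, taken modulo bounded sequences. The \emph{aliasing subspace} $\cK_j\subset\cV_\lambda$ is the $\Q$-span of the classes of sequences with $\xi_n\in\nu_j(n)\Z$.

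More generally, let $K_1,\ldots,K_s$ be subspaces of a $\Q$-vector space, and write $a\sim_jb$ when $a-b\in K_j$. For a finite subset $S$ and $y\in[0,\infty)^S$, put
\begin{equation}\label{eq:visible}
z_j(a)=\Bigl(y_a-\sum_{b\in S\setminus\{a\},\ b\sim_ja}y_b\Bigr)_+,
\qquad
\bar z=\frac1s\sum_{j=1}^sz_j.
\end{equation}
The number $z_j(a)$ is the part of $y_a$ that the other members of its class cannot cancel. It is positive for at most one member of each class.

\begin{proposition}[Cluster limit]\label{prop:limit}
Let $0\ne f_n\in\cM_k(n)$ for infinitely many $n$. After multiplying the $f_n$ by scalars and restricting to an infinite set $\cN$, there are a set $S\subset\cV_\lambda$ with $|S|\le k$ and a vector $y\in[0,\infty)^S$ with $\|y\|_2=1$ such that $\|f_n\|\to1$ and
\begin{equation}\label{eq:limit}
\|z_j\|_2^2\le\lim_n\|f_n\|_{q_j}^2\le\sum_{a,b\in S,\ a\sim_jb}y_ay_b,
\qquad 1\le j\le s.
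\end{equation}
Here $\sim_j$ and $z_j$ refer to $K_j=\cK_j$.
\end{proposition}

\begin{proof}
We pass to subsequences freely. We may assume that the difference of any two exponents either stays bounded or tends to infinity. Grouping the exponents with bounded differences gives
$$
f_n(t)=\sum_{a\in S}\ee(\xi_{a,n}t)\phi_{a,n}(t).
$$
Here $|\xi_{a,n}|\le n^\lambda$, we have $|\xi_{a,n}-\xi_{b,n}|\to\infty$ for $a\ne b$, and the exponents of $\phi_{a,n}$ lie in a fixed disk. We identify $a$ with the class of $(\xi_{a,n})$ in $\cV_\lambda$. Normalize so that $\sum_a\|\phi_{a,n}\|^2=1$.

Each $\phi_{a,n}$ solves a monic linear differential equation of order $k$ whose constant coefficients lie in a fixed compact set. A solution depends continuously, in $C^1[0,1]$, on the coefficients and the initial data. By compactness, its $L^2$ norm is at least a fixed positive multiple of the norm of its initial data. We may therefore assume that $\phi_{a,n}\to\phi_a$ in $C^1[0,1]$. Set $y_a=\|\phi_a\|$. Then $\|y\|_2=1$, and $\|f_n\|\to1$ by \eqref{eq:orth}.

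Fix $j$. We may assume that each $\dist(\xi_{a,n}-\xi_{b,n},\nu_j\Z)$ stays bounded or tends to infinity. Boundedness partitions $S$ into blocks $P$, each contained in a class of $\sim_j$. Choose $a_P\in P$. For $a\in P$ write $\xi_{a,n}-\xi_{a_P,n}\in\delta_{a,n}+\nu_j\Z$, where we may assume that $\delta_{a,n}\to\delta_a\in\R$. On the $j$th grid,
$$
f_n(t)=\sum_P\ee(\xi_{a_P,n}t)\sum_{a\in P}\ee(\delta_{a,n}t)\phi_{a,n}(t).
$$
The cross terms between different blocks tend to zero by \eqref{eq:orth}, and the remaining terms are Riemann sums. Hence
$$
\lim_n\|f_n\|_{q_j}^2=\sum_P\Bigl\|\sum_{a\in P}\ee(\delta_a\,\cdot)\phi_a\Bigr\|^2.
$$
By the triangle inequality, the norm belonging to $P$ lies between $\max_{a\in P}z_j(a)$ and $\sum_{a\in P}y_a$. At most one $z_j(a)$ with $a\in P$ is positive, so \eqref{eq:limit} follows.
\end{proof}

\section{Nonresonant scales and aliasing subspaces}
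\label{sec:arith}

We now take $\nu_j=n\theta_j$ with $\theta\in(0,\infty)^s$ fixed. Stability requires a quantitative form of incommensurability that applies to several frequencies at once.

Given a decomposition $\Q^D=\Q^{d_1}\oplus\cdots\oplus\Q^{d_s}$ with $d_j\ge0$, let $\Theta$ be the diagonal matrix that multiplies the $j$th block by $\theta_j$. A \emph{block subspace} is a subspace $\bigoplus_jW_j$ with $W_j\subset\Q^{d_j}$.

\begin{definition}\label{def:nonres}
The vector $\theta$ is \emph{nonresonant} if the following holds for every such decomposition and every rational matrix $R$ with $D$ columns and between $1$ and $D-1$ rows. If
\begin{equation}\label{eq:block}
\dim W\le\gamma\dim RW\qquad\text{for all block subspaces }W,
\end{equation}
then for every $\omega>\gamma-1$ there is $c>0$ with
\begin{equation}\label{eq:dioph}
\|R\Theta\bm m\|\ge c\|\bm m\|^{-\omega},\qquad 0\ne\bm m\in\Z^D.
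\end{equation}
\end{definition}

For a real matrix $X$ with $D$ columns, let $\omega(X)$ be the infimum of those $\omega>0$ for which $\|X\bm m\|\le\|\bm m\|^{-\omega}$ has finitely many integer solutions. We use two published results.

\begin{enumerate}[label=(\Alph*)]
\item \emph{The subspace theorem} \cite[Chapter~VI]{Schmidt}. Let $L_1,\ldots,L_d$ be independent linear forms in $d$ variables with real algebraic coefficients, and let $C,\delta>0$. Then all but finitely many integer solutions of $|L_1(\bm m)\cdots L_d(\bm m)|\le C\|\bm m\|^{-\delta}$ lie in a finite union of proper rational subspaces.
\item \emph{Exponents of rational manifolds} \cite[Theorem~1.2]{ABRS}. Let $\mathcal X$ be a connected analytic manifold of real matrices with fewer rows than columns, whose Zariski closure is defined over $\Q$. Then for almost every $X\in\mathcal X$,
$$
\omega(X)=\max_W\frac{\dim W}{\max_{Y\in\mathcal X}\dim YW}-1,
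$$
where $W$ runs over the nonzero real subspaces defined over $\Q$.
\end{enumerate}

\begin{proposition}\label{prop:nonres}
If $b_1,\ldots,b_s$ are distinct squarefree positive integers, then $\theta=(\sqrt{b_1},\ldots,\sqrt{b_s})$ is nonresonant. Almost every $\theta\in(0,\infty)^s$ is also nonresonant.
\end{proposition}

\begin{proof}
Assume \eqref{eq:block}. It suffices to show that $\omega(R\Theta)\le\gamma-1$. Indeed, $R\Theta$ then has no nonzero integer vector in its kernel, since all multiples of that vector would be solutions. The finitely many exceptional $\bm m$ are therefore absorbed by $c$.

Let the $\theta_j$ be either the given square roots or independent indeterminates. For $W\subset\Q^D$, let $\varrho(W)$ be the rank over the field $\Q(\theta)$ of the restriction of $R\Theta$ to $W$. We claim that
\begin{equation}\label{eq:allW}
\dim W\le\gamma\varrho(W)\qquad\text{for every subspace }W\subset\Q^D.
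\end{equation}
The argument follows the submodularity lemma of \cite{ABRS}. Since
$$
\varrho(W+W')+\varrho(W\cap W')\le\varrho(W)+\varrho(W'),
$$
the sum of two maximizers of $\dim W-\gamma\varrho(W)$ is again a maximizer. Thus there is a unique largest maximizer $W_0$.

Let $\mathcal G$ be the group of automorphisms $\sigma$ of $\Q(\theta)$ with $\sigma(\theta_j)=\chi_j(\sigma)\theta_j$ and $\chi_j(\sigma)=\pm1$ for all $j$. The characters $\chi_j$ are pairwise distinct. This is clear for indeterminates. For square roots, $\mathcal G$ is the Galois group, and $\theta_i/\theta_j$ is irrational for $i\ne j$.

Let $E_\sigma$ multiply the $j$th block by $\chi_j(\sigma)$. Automorphisms preserve rank and $\sigma(\Theta)=\Theta E_\sigma$, so $\varrho(E_\sigma W)=\varrho(W)$. Hence $W_0$ is invariant under every $E_\sigma$. It is then invariant under $|\mathcal G|^{-1}\sum_\sigma\chi_j(\sigma)E_\sigma$, which is the projection onto the $j$th block. So $W_0$ is a block subspace. Its span is preserved by $\Theta$, and therefore $\varrho(W_0)=\dim RW_0$. By \eqref{eq:block} the maximum is at most zero, which proves \eqref{eq:allW}.

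For the square roots, suppose that $\|R\Theta\bm m\|\le\|\bm m\|^{-\omega}$ has infinitely many solutions for some $\omega>\gamma-1$. Let $W$ be a rational subspace of least dimension that contains infinitely many of them. Choose $\varrho(W)$ rows of $R\Theta$ that are independent on $W$, and complete them by coordinate forms to $\dim W$ independent forms on $W$. At the solutions in $W$, the product of these forms is
$$
O\bigl(\|\bm m\|^{\dim W-(1+\omega)\varrho(W)}\bigr).
$$
The exponent is negative by \eqref{eq:allW}. Result (A), applied to the lattice $W\cap\Z^D$, contradicts the minimality of $W$.

For the metric assertion, apply (B) to the rational linear space $\mathcal X=\{R\Theta:\theta\in\R^s\}$. The denominator in (B) is the rank $\varrho(W)$ for indeterminates. Thus $\omega(X)\le\gamma-1$ outside a null subset of $\mathcal X$. Its preimage under the linear surjection $\theta\mapsto R\Theta$ is null. There are only countably many decompositions and matrices $R$, so the assertion follows.
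\end{proof}

\begin{theorem}[Aliasing dimension bound]\label{thm:design}
Let $\nu_j=n\theta_j$ with $\theta$ nonresonant. For every $\lambda>1$, every infinite set $\cN$, and every finite-dimensional subspace $U\subset\cV_\lambda$,
$$
\sum_{j=1}^s\dim(U\cap\cK_j)\le\lambda\dim U.
$$
\end{theorem}

\begin{proof}
We may assume $U\ne0$. Among the nonzero subspaces $V\subset U$, choose one that maximizes
$$
\mu=\frac Dd,\qquad d=\dim V,\quad d_j=\dim(V\cap\cK_j),\quad D=\sum_jd_j.
$$
We must show that $\mu\le\lambda$, and may assume $\mu>1$. The spaces $V\cap\cK_j$ span $V$, since otherwise their sum would have a larger ratio.

Choose a basis $v_{j,1},\ldots,v_{j,d_j}$ of $V\cap\cK_j$. After multiplication by a positive integer, $v_{j,i}$ is the class of a sequence $n\theta_jm_{j,i}(n)$ with $m_{j,i}(n)\in\Z$. These integers form a vector $\bm m(n)\in\Z^D$, which is nonzero for infinitely many $n$. Let the $D-d$ rows of $R$ be a basis of the rational linear relations among all the $v_{j,i}$. A relation in $\cV_\lambda$ means that the corresponding sequence is bounded. Hence
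\begin{equation}\label{eq:small}
\|\bm m(n)\|=O(n^{\lambda-1}),\qquad\|R\Theta\bm m(n)\|=O(n^{-1}).
\end{equation}

We verify \eqref{eq:block}. The map $\varphi\mapsto(\varphi(v_{j,i}))_{j,i}$ is an isomorphism from the dual space $V^*$ onto $\ker R$. For a block subspace $W=\bigoplus_jW_j$, put
$$
F_j=\Bigl\{\sum_ic_iv_{j,i}:\ c\in W_j^\perp\Bigr\},\qquad F=\sum_jF_j.
$$
The image of $\varphi$ lies in $W$ exactly when $\varphi$ vanishes on $F$. So $\dim(W\cap\ker R)=d-\dim F$. Since $F_j\subset F\cap\cK_j$, the choice of $V$ gives $\sum_j\dim F_j\le\mu\dim F$. Consequently
$$
\dim W=D-\sum_j\dim F_j\ge\mu(d-\dim F)=\mu\dim(W\cap\ker R).
$$
This is \eqref{eq:block} with $\gamma=\mu/(\mu-1)$. Comparing \eqref{eq:dioph} with \eqref{eq:small}, we get $\omega(\lambda-1)\ge1$ for every $\omega>1/(\mu-1)$. Thus $\mu\le\lambda$.
\end{proof}

\section{Cancellation across scales}
\label{sec:cancel}

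In this section $K_1,\ldots,K_s$ are subspaces of a $\Q$-vector space such that
\begin{equation}\label{eq:design}
\sum_{j=1}^s\dim(U\cap K_j)\le\lambda\dim U
\end{equation}
for every finite-dimensional subspace $U$. The set $S$ has at most $k$ elements, $y\in[0,\infty)^S$ is nonzero, and $\bar z$ is given by \eqref{eq:visible}. Thus $0\le\bar z\le y$. For the rest of the paper we use the notation
\begin{equation}\label{eq:param}
p=\lfloor\lambda\rfloor,\qquad
c_\lambda=\frac{\lambda(p+1)}{p+1-\lambda},\qquad
\beta=\frac{\lambda\log_2k}s,\qquad
u=\frac{p\sqrt k}s,
\end{equation}
and
$$
\psi(u)=\frac{u+\sqrt{u^2+4}}2=\left\|\begin{pmatrix}1&u\\0&1\end{pmatrix}\right\|_2.
$$
On $[0,\infty)$ the function $\psi$ is increasing and $1$-Lipschitz, and $\psi(u)\ge\max(1,u)$. Applied to a line, \eqref{eq:design} shows that
\begin{equation}\label{eq:pair}
\#\{j:a\sim_jb\}\le p\qquad\text{whenever }a\ne b.
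\end{equation}

The first estimate bounds the total cancellation. It plays the role of the $\ell^1$ estimate for expander matrices in \cite{BGIKS}.

\begin{lemma}\label{lem:total}
We have $\|y-\bar z\|_\infty\le(p/s)\|y\|_1$ and $\|y-\bar z\|_1\le\beta\|y\|_1$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:pair}. For the second, let $X$ be a random point of $S$ with law $y/\|y\|_1$, and measure entropy in bits. Consider a class $P$ of $\sim_j$ with mass $\Sigma=\sum_{a\in P}y_a>0$ and largest entry $\tau\Sigma$. Then
$$
\sum_{a\in P}\bigl(y_a-z_j(a)\bigr)=\Sigma\min\{1,2(1-\tau)\}\le\Sigma\,H(X\mid X\in P).
$$
Indeed, for $\tau\le1/2$ the entropy is at least $-\log_2\tau\ge1$. For $\tau\ge1/2$ it is at least the binary entropy of $\tau$, which is at least $2(1-\tau)$ by concavity. Summation over $P$ gives $\|y-z_j\|_1\le\|y\|_1H(X\mid X+K_j)$. Proposition~\ref{prop:entropy}, applied in the span of $S$ with all weights equal to $1/\lambda$, yields
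$$
\sum_jH(X\mid X+K_j)\le\lambda H(X)\le\lambda\log_2k.
$$
Averaging over $j$ completes the proof.
\end{proof}

Interpolation between these two bounds loses a factor of order $\sqrt{\log k}$. The next lemma removes this loss. It shows that a small set of components must share the allowance $(p/s)\|y\|_1$ that is available to a single component. The proof confines the points with many collisions to a small subspace, as in linear-algebraic list recovery \cite{GW}.

\begin{lemma}\label{lem:local}
Let $h\ge1$ be an integer, $\eta=c_\lambda h/s$, and $v=\bigl((1-\eta)y-\bar z\bigr)_+$. Then every $T\subset S$ with $|T|\le h$ satisfies
$$
\sum_{a\in T}v_a\le\frac ps\|y\|_1.
$$
\end{lemma}

\begin{proof}
We may assume that $T$ is nonempty and, after translating $S$, that $0\in T$. Call $b\in S$ \emph{heavy} if $b\in T+K_j$ for at least $p+1$ indices $j$. Let $U$ be the span of $T$ and all heavy points. Choose heavy points $b_1,\ldots,b_d$ that form a basis of $U$ modulo $\Span T$.

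If $b_i\in T+K_j$, then $U\cap K_j$ contains a vector congruent to $b_i$ modulo $\Span T$. For fixed $j$ these vectors are independent. Hence
$$
(p+1)d\le\sum_j\dim(U\cap K_j)\le\lambda\dim U\le\lambda(d+h).
$$
It follows that $d+h\le(p+1)h/(p+1-\lambda)$. The set $J=\{j:U\cap K_j\ne0\}$ therefore has at most $\lambda(d+h)\le\eta s$ elements.

Let $j\notin J$. No two distinct points of $U$ are equivalent under $\sim_j$. So if $a\in T$, $b\in S\setminus\{a\}$ and $b\sim_ja$, then $b\notin U$, and $b$ is equivalent to no other point of $T$. Such a point $b$ is not heavy, so it occurs in this way for at most $p$ indices $j$. Thus
$$
\sum_{a\in T}\sum_{j\notin J}\bigl(y_a-z_j(a)\bigr)\le p\|y\|_1.
$$
For $j\in J$ we use $y_a-z_j(a)\le y_a$. This gives $v_a\le s^{-1}\sum_{j\notin J}(y_a-z_j(a))$, and the lemma follows.
\end{proof}

\begin{theorem}[Cancellation inequality]\label{thm:cancel}
If \eqref{eq:design} holds and $\beta<1$, then
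$$
\|y\|_2\le\frac{1+6\sqrt{c_\lambda}\,\beta^{1/3}}{1-\beta}\,\psi(u)\,\|\bar z\|_2.
$$
\end{theorem}

\begin{proof}
Put $\delta=\beta^{1/3}$ and $Z=\|\bar z\|_2$. Lemma~\ref{lem:total} gives
\begin{equation}\label{eq:l1}
(1-\beta)\|y\|_1\le\|\bar z\|_1\le\sqrt k\,Z.
\end{equation}

Suppose first that $s\delta<4c_\lambda$, so that $\beta s<4c_\lambda\delta^2$. The two bounds of Lemma~\ref{lem:total} imply
$$
\|y-\bar z\|_2\le\sqrt{\frac{p\beta}s}\,\|y\|_1
\le\sqrt{\frac{\beta s}p}\,\frac{uZ}{1-\beta}
\le2\sqrt{c_\lambda}\,\delta\,\frac{uZ}{1-\beta}.
$$
Since $\psi(u)\ge\max(1,u)$, this proves the assertion in that case.

Suppose now that $s\delta\ge4c_\lambda$. Take $h=\lceil s\delta/(4c_\lambda)\rceil$ in Lemma~\ref{lem:local}. Then $h\le s\delta/(2c_\lambda)$. Since $p\le c_\lambda$, we obtain
\begin{equation}\label{eq:choice}
\frac{p\sqrt h}s\le\eta\le\frac\delta2,
\qquad
\frac{\beta s}{ph}\le4c_\lambda\delta^2.
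\end{equation}
Let $T$ index the $h$ largest entries of $v$, with $T=S$ if $|S|\le h$. A subscript will denote restriction to a set, extended by zero.

By Lemma~\ref{lem:local}, the entries of $v$ outside $T$ are at most $p\|y\|_1/(sh)$. Also $\|v\|_1\le\|y-\bar z\|_1\le\beta\|y\|_1$. Therefore
\begin{equation}\label{eq:tail}
\|v_{S\setminus T}\|_2\le\sqrt{\frac{p\beta}{sh}}\,\|y\|_1
\le\sqrt{\frac{\beta s}{ph}}\,\frac{uZ}{1-\beta}
\le2\sqrt{c_\lambda}\,\delta\,\frac{uZ}{1-\beta}.
\end{equation}
Write $Z_1=\|\bar z_T\|_2$ and $Z_2=\|\bar z_{S\setminus T}\|_2$. Then $\|\bar z\|_1\le\sqrt hZ_1+\sqrt kZ_2$. Lemma~\ref{lem:local}, \eqref{eq:l1} and \eqref{eq:choice} give
$$
\|v_T\|_2\le\|v_T\|_1\le\frac{\eta Z_1+uZ_2}{1-\beta}.
$$
Hence
\begin{equation}\label{eq:head}
(1-\beta)\|\bar z+v_T\|_2
\le\sqrt{(Z_1+uZ_2)^2+Z_2^2}+\eta Z_1
\le\bigl(\psi(u)+\eta\bigr)Z.
\end{equation}
Finally, $0\le(1-\eta)y\le\bar z+v$. Adding \eqref{eq:tail} and \eqref{eq:head}, we find
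$$
(1-\beta)\|y\|_2\le\frac{1+\eta+2\sqrt{c_\lambda}\,\delta}{1-\eta}\,\psi(u)Z.
$$
Because $\eta\le\delta/2\le1/2$, the fraction is at most $1+(2+4\sqrt{c_\lambda})\delta\le1+6\sqrt{c_\lambda}\,\delta$.
\end{proof}

\section{Sharp stability, scale design, and resolution}
\label{sec:main}

From now on $\lambda$ is not an integer, so that $1\le p<\lambda$.

\subsection{Nearly invisible spectra}

\begin{lemma}\label{lem:dirichlet}
For any design and any $G\subset\{1,\ldots,s\}$ with $1\le|G|\le p$, there is a sequence $\xi_G\to+\infty$ with $\xi_G=o(n^\lambda)$ and $\dist(\xi_G,\nu_j\Z)\to0$ for all $j\in G$. If $\nu_j=n\theta_j$ with $\theta$ nonresonant, then in addition $\dist(M\xi_G,\nu_j\Z)\to\infty$ for all $j\notin G$ and all integers $M\ge1$.
\end{lemma}

\begin{proof}
Fix $j_0\in G$ and let $Q=\lceil n\log n\rceil$. Dirichlet's theorem gives an integer $1\le m\le Q^{|G|-1}$ with $\dist(m\nu_{j_0}/\nu_j,\Z)\le1/Q$ for all $j\in G$. Put $\xi_G=m\nu_{j_0}$. Then $\xi_G=O(n^{|G|}\log^pn)$, and $\dist(\xi_G,\nu_j\Z)\le\nu_j/Q\to0$ for $j\in G$.

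Suppose that $\dist(M\xi_G,\nu_j\Z)$ is bounded on an infinite set $\cN$ for some $j\notin G$. Then $\xi_G$ spans a line in $\cV_{|G|+1/2}$ that lies in $|G|+1$ aliasing subspaces. For nonresonant $\theta$ this contradicts Theorem~\ref{thm:design}.
\end{proof}

The extremal spectra consist of one strong component and many weak ones. At each scale one group of weak components aliases onto the strong one and cancels it, while the other groups remain incoherent. Related tree-shaped vectors occur in the study of sparse random matrices \cite{GMM}.

\begin{proposition}\label{prop:star}
Let $G_1,\ldots,G_N$ be a partition of $\{1,\ldots,s\}$. Suppose that, along an infinite set $\cN$, there are sequences $\xi_i\to\infty$ with $\xi_i=o(n^\lambda)$ such that
$$
\dist(\xi_i,\nu_j\Z)\to0\quad(j\in G_i),
\qquad
\liminf\dist(M\xi_i,\nu_j\Z)>0\quad(j\notin G_i,\ M=1,2,\ldots).
$$
Then $\limsup_{n\in\cN}\kappa_n\ge\psi\bigl(\sqrt{L/N}\bigr)$, where $L=\lfloor(k-1)/N\rfloor$.
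\end{proposition}

\begin{proof}
If $L=0$, take $f=1$. Otherwise use a diagonal subsequence to arrange that the limits
$$
d_0(\zeta)=\lim|\zeta|,\qquad d_j(\zeta)=\lim\dist(\zeta,\nu_j\Z)\quad(1\le j\le s)
$$
exist in $[0,\infty]$ for every integer combination $\zeta$ of the $\xi_i$. Each $d_j$ is even and subadditive. If $d_j(\zeta)$ is finite, then $d_j(M\zeta)=|M|d_j(\zeta)$ for all $M\in\Z$, because $\nu_j\to\infty$.

Let $j\notin G_i$, where we allow $j=0$. The integers $M$ with $d_j(M\xi_i)<\infty$ form a subgroup of $\Z$. If this subgroup is nonzero, then $d_j(M\xi_i)$ is a positive multiple of $|M|$ on it. Hence $d_j(M\xi_i)\to\infty$ as $|M|\to\infty$. By subadditivity, for given $\zeta$ and $A>0$, only finitely many $M$ satisfy $d_j(M\xi_i-\zeta)\le A$.

We can therefore choose frequencies $\zeta_{i,l}=M_{i,l}\xi_i$, for $1\le i\le N$ and $1\le l\le L$, one at a time with the following property. For each $j\notin G_i$, the $d_j$-distance of $\zeta_{i,l}$ from $0$ and from all earlier choices exceeds $A$. For a real unit vector $(a,b)$, set
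$$
f_n(t)=a-\frac b{\sqrt{NL}}\sum_{i=1}^N\sum_{l=1}^L\ee(\zeta_{i,l}t).
$$
This sum belongs to $\cM_k(n)$ for large $n$. If $j\in G_i$, the $L$ exponentials with index $i$ tend to $1$ uniformly on the $j$th grid. With $u'=\sqrt{L/N}$, estimate \eqref{eq:orth} gives
\begin{align*}
\|f_n\|^2&=1+O(1/A)+o(1),\\
\|f_n\|_{q_j}^2&=(a-u'b)^2+(1-1/N)b^2+O(1/A)+o(1),
\end{align*}
where the implied constants depend only on $k$. Choose $(a,b)$ to minimize $(a-u'b)^2+b^2$. The minimum is $\psi(u')^{-2}$. Letting $A\to\infty$ proves the claim.
\end{proof}

We record the effect of rounding. Let $1\le g\le s$ be an integer, $N\le\lceil s/g\rceil$, and $L=\lfloor(k-1)/N\rfloor$. Then
\begin{equation}\label{eq:round}
\psi\bigl(\sqrt{L/N}\bigr)\ge\Bigl(1-2\sqrt{g/s}\Bigr)\psi\bigl(g\sqrt k/s\bigr).
\end{equation}
By monotonicity it suffices to consider $N=\lceil s/g\rceil$. Since $NL\ge k-N$,
$$
\sqrt{\frac LN}\ge\frac{\sqrt k}N-\frac1{\sqrt N}
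\ge\Bigl(1-\frac gs\Bigr)\frac{g\sqrt k}s-\sqrt{\frac gs}.
$$
The stated properties of $\psi$ now give \eqref{eq:round}.

\subsection{The conditioning law}

\begin{theorem}[Conditioning of multiscale sampling]\label{thm:main}
Let $B\ge0$, let $\lambda>1$ be a noninteger, and let $k\ge2$ and $s>\lambda\log_2k$. Let $\nu_j=n\theta_j$ with $\theta$ nonresonant. In particular, the $\theta_j$ may be the square roots of distinct squarefree positive integers, and almost every $\theta$ is allowed. Then, in the notation \eqref{eq:param},
\begin{equation}\label{eq:main}
\Bigl(1-2\sqrt{p/s}\Bigr)\psi(u)
\le\liminf_{n\to\infty}\kappa_n
\le\limsup_{n\to\infty}\kappa_n
\le\frac{1+6\sqrt{c_\lambda}\,\beta^{1/3}}{1-\beta}\,\psi(u),
\end{equation}
and
\begin{equation}\label{eq:upper}
\lim_{n\to\infty}\Lambda_n=\sqrt{1+\frac{p(k-1)}s}.
\end{equation}
\end{theorem}

\begin{proof}
Choose sums $f_n$ along a subsequence so that $\|f_n\|/\|f_n\|_{\bm q}\to\limsup\kappa_n$, and apply Proposition~\ref{prop:limit}. By convexity,
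$$
\lim\|f_n\|_{\bm q}^2\ge\frac1s\sum_j\|z_j\|_2^2\ge\|\bar z\|_2^2.
$$
The aliasing subspaces satisfy \eqref{eq:design} by Theorem~\ref{thm:design}. Since $\|f_n\|\to1=\|y\|_2$, Theorem~\ref{thm:cancel} gives the upper bound in \eqref{eq:main}.

For the lower bound, choose $\cN$ along which $\kappa_n\to\liminf\kappa_n$. Divide the scales into $N=\lceil s/p\rceil$ nonempty groups of size at most $p$. Lemma~\ref{lem:dirichlet} supplies the sequences required in Proposition~\ref{prop:star}. Now apply \eqref{eq:round} with $g=p$.

Next apply Proposition~\ref{prop:limit} to sums for which $\|f_n\|_{\bm q}/\|f_n\|\to\limsup\Lambda_n$. By \eqref{eq:limit} and \eqref{eq:pair},
$$
\limsup\Lambda_n^2\le1+\frac ps\sum_{a\ne b}y_ay_b\le1+\frac{p(k-1)}s.
$$
Conversely, take $|G|=p$ and $f_n(t)=k^{-1/2}\sum_{l=0}^{k-1}\ee(l\xi_Gt)$. By Lemma~\ref{lem:dirichlet} and \eqref{eq:orth}, $\|f_n\|\to1$. Likewise $\|f_n\|_{q_j}^2$ tends to $k$ for $j\in G$ and to $1$ for $j\notin G$. This proves \eqref{eq:upper}.
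\end{proof}

Since $p/s\le\beta$, both factors multiplying $\psi(u)$ in \eqref{eq:main} tend to one as $s/\log k\to\infty$. This is the law \eqref{eq:law}. The next theorem limits what other scales can achieve. Its first part uses the product construction of switching components in discrete tomography \cite{HT}.

\begin{theorem}[Limits of scale design]\label{thm:any}
Let $B\ge0$, let $\lambda>1$ be a noninteger, and let $k\ge2$. For every $s$-scale design:
\begin{enumerate}[label=(\roman*)]
\item if $s\le p\lfloor\log_2k\rfloor$, then $\kappa_n\to\infty$;
\item $\displaystyle\liminf_{n\to\infty}\kappa_n\ge\max\Bigl\{1,\bigl(1-2/\sqrt s\bigr)\psi\bigl(\sqrt k/s\bigr)\Bigr\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), divide the scales into at most $\lfloor\log_2k\rfloor$ nonempty groups $G$ of size at most $p$, and put
$$
f_n(t)=\prod_G\bigl(1-\ee(\xi_Gt)\bigr).
$$
For large $n$ this sum lies in $\cM_k(n)$. On each grid one factor tends uniformly to zero, so $\|f_n\|_{\bm q}\to0$. The frequencies of all nonconstant terms tend to infinity. Hence $\int_0^1f_n\to1$ and $\liminf\|f_n\|\ge1$.

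For (ii), the bound $1$ comes from $f=1$. Choose $\cN$ along which $\kappa_n\to\liminf\kappa_n$, all ratios $\nu_i/\nu_j$ converge, and all $\dist(M\nu_i,\nu_j\Z)$ with $M\in\Z$ converge in $[0,\infty]$. Call $i$ and $j$ equivalent if $M\nu_i-M'\nu_j\to0$ for some positive integers $M,M'$. This is an equivalence relation. If $\dist(M\nu_i,\nu_j\Z)\to0$ for some $M\ge1$, then $M\nu_i/\nu_j$ tends to a positive integer, and $i$ and $j$ are equivalent.

Let $G_1,\ldots,G_N$ be the equivalence classes. In each class $G_i$ pick one density. Let $\xi_i$ be a fixed positive integer multiple of it for which $\dist(\xi_i,\nu_j\Z)\to0$ for all $j\in G_i$. The hypotheses of Proposition~\ref{prop:star} hold, and $N\le s$. Apply \eqref{eq:round} with $g=1$.
\end{proof}

We have $\psi(p\sqrt k/s)\le p\,\psi(\sqrt k/s)$. As $s/\log k\to\infty$, nonresonant scales are therefore within the factor $p+o(1)$ of every design, and they are asymptotically optimal when $1<\lambda<2$. For fixed $\lambda$, the two theorems also show that $\limsup_n\kappa_n$ can be kept bounded as $k\to\infty$ if and only if $s$ is at least of order $\sqrt k$.

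\subsection{Recovery and resolution}

The following consequences hold for each $n$. Under the hypotheses of Theorem~\ref{thm:main}, the constants $\kappa_n$ and $\Lambda_n$ in them obey \eqref{eq:main} and \eqref{eq:upper}.

For distinct $\alpha_1,\ldots,\alpha_k\in\Omega_n$, let $V_{\bm q}$ be the multiscale Vandermonde matrix with rows $(s\nu_j)^{-1/2}(q_j^{m\alpha_\ell})_\ell$, where $1\le j\le s$ and $0\le m<\nu_j$. Let $V_\infty:\C^k\to L^2(0,1)$ map $w$ to $\sum_\ell w_\ell e^{-\alpha_\ell t}$. Definition \eqref{eq:constants} and the min--max principle give
$$
\kappa_n^{-1}\sigma_i(V_\infty)\le\sigma_i(V_{\bm q})\le\Lambda_n\sigma_i(V_\infty),
\qquad1\le i\le k.
$$
Thus every singular value is comparable to its counterpart for continuous data, with constants that do not depend on the cluster geometry.

Now let $k=2r$. Suppose that the samples of $f\in\cM_r(n)$ are perturbed by noise of size at most $\eps>0$ in the norm $\|\cdot\|_{\bm q}$. Call $\widehat f\in\cM_r(n)$ \emph{consistent} if its samples are within $\eps$ of the data in this norm. The sum $f$ itself is consistent.

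\begin{corollary}[Minimax noise amplification]\label{cor:minimax}
Every consistent sum satisfies $\|\widehat f-f\|\le2\kappa_n\eps$. Every reconstruction method has worst-case $L^2$ error at least $\kappa_n\eps$ over $\cM_r(n)$.
\end{corollary}

\begin{proof}
The difference $\widehat f-f$ lies in $\cM_{2r}(n)$ and has sample norm at most $2\eps$. Conversely, write any $g\in\cM_{2r}(n)$ with $\|g\|_{\bm q}\le2\eps$ as $f_1-f_2$ with $f_1,f_2\in\cM_r(n)$. The samples of $(f_1+f_2)/2$ are admissible data for both sums. On one of them the error is at least $\|g\|/2$. Take the supremum over $g$.
\end{proof}

The exponents themselves are recovered with the same powers of the separation as for a single cluster sampled without aliasing \cite{BGY,LiuZhang}.

\begin{corollary}[Resolution of clustered exponents]\label{cor:resolution}
Let $f\in\cM_r(n)$ have $r$ terms with $|w_\ell|\ge w_*>0$ and $|\alpha_\ell-\alpha_{\ell'}|\ge\Delta$ for $\ell\ne\ell'$, where $0<\Delta\le1$. Put $C_r=2^{r+1}e^B\sqrt{2r}\,(12r)^{2r-1}$. If
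$$
C_r\kappa_n\eps<w_*\Delta^{2r-1},
$$
then every consistent sum has exactly one exponent $\widehat\alpha_\ell$ in each disk $|\alpha-\alpha_\ell|<\Delta/2$, and
$$
|\widehat\alpha_\ell-\alpha_\ell|\le\frac{C_r\kappa_n\eps}{2w_*\Delta^{2r-2}}.
$$
\end{corollary}

\begin{proof}
Fix $\ell$ and put $g(t)=e^{\alpha_\ell t}(f-\widehat f)(t)$, so that $\|g\|\le2e^B\kappa_n\eps$. This function is the constant $w_\ell$ plus at most $k-1$ terms proportional to $e^{-\gamma t}$. For each of these terms let $\tau=1/(k\max(1,|\gamma|))$, and apply the operator
$$
g(t)\mapsto g(t)-e^{\gamma\tau}g(t+\tau).
$$
It annihilates that term and shortens the interval by at most $1/k$. Since $|\gamma\tau|\le1/2$, it multiplies the $L^2$ norm by at most $3$, and it multiplies constants by a number of modulus at least $|\gamma\tau|/2=\min(1,|\gamma|)/(2k)$. After all these operators have been applied, a constant remains on an interval of length at least $1/k$. Hence
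$$
w_*\Delta^{r-1}\prod_{\widehat\alpha}\min(1,|\widehat\alpha-\alpha_\ell|)
\le\sqrt k\,(6k)^{k-1}\|g\|\le2^{-r}C_r\kappa_n\eps,
$$
where $\widehat\alpha$ runs over the exponents of $\widehat f$.

If the $\ell$th disk contained no such exponent, the left side would be at least $2^{-r}w_*\Delta^{2r-1}$, contrary to the assumption. The $r$ disks are disjoint, so each contains exactly one exponent of $\widehat f$. The other $r-1$ factors in the product are then at least $\Delta/2$, which gives the error bound.
\end{proof}

\section{Conclusion}

On dense geometric grids with nonresonant densities, the worst-case conditioning of sparse Mellin recovery obeys a simple law. For bounded real parts, noninteger $\lambda>1$, and $s$ large compared with $\log k$, it depends asymptotically only on $\lfloor\lambda\rfloor\sqrt k/s$. The least visible spectra hide one strong component behind many weak aliases. No separation, collision or matching hypothesis is needed, and the square roots of the squarefree integers supply suitable scales for every sparsity and every such bandwidth exponent.

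Several questions remain. The subspace theorem and the compactness argument give no value of $n$ from which the bounds apply. The onset of stability is located only between $\lfloor\lambda\rfloor\lfloor\log_2k\rfloor$ and $\lambda\log_2k$ scales. For $\lambda>2$ we have not decided whether specially related scales can save part of the factor $\lfloor\lambda\rfloor$. Finally, the recovery statements apply to every consistent fit but do not address the cost of computing one.

\appendix
\section{An entropy inequality}
\label{sec:entropy}

The following is an entropic form of the discrete Brascamp--Lieb inequality \cite{CDKSY,CCE,BCDZ}. We include a proof by the critical-subspace induction of \cite{BCCT}. The symbol $X+K$ denotes the coset of $K$ that contains $X$.

\begin{proposition}\label{prop:entropy}
Let $K_1,\ldots,K_s$ be subspaces of a finite-dimensional $\Q$-vector space $V$. Let $c_j\ge0$ satisfy
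\begin{equation}\label{eq:BL}
\sum_jc_j\dim(U\cap K_j)\le\dim U\qquad\text{for all subspaces }U\subset V.
\end{equation}
Then every random vector $X\in V$ with finitely many values satisfies
$$
\sum_jc_jH(X\mid X+K_j)\le H(X).
$$
\end{proposition}

\begin{proof}
We use induction on $\dim V$ and discard the indices with $K_j=0$. Condition \eqref{eq:BL} consists of finitely many distinct linear inequalities, and the choice $U=K_j$ gives $c_j\le1$. The admissible vectors $c$ thus form a compact polytope, and it suffices to treat a vertex.

Suppose that no subspace $0\ne U\ne V$ gives equality in \eqref{eq:BL}. Then at most one nontrivial constraint is active, apart from those of the form $c_j=0$. So at most one $c_j$ is nonzero, and the assertion follows from $c_j\le1$. This includes the case $\dim V\le1$.

Otherwise let $0\ne U\ne V$ give equality. Condition \eqref{eq:BL} holds for the subspaces $K_j\cap U$ of $U$. It also holds for the subspaces $(K_j+U)/U$ of $V/U$, because for $U'\supset U$
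$$
\dim\bigl((U'/U)\cap((K_j+U)/U)\bigr)=\dim(U'\cap K_j)-\dim(U\cap K_j).
$$
Put $\bar X=X+U$. The pair $(\bar X,X+K_j)$ carries the same information as $X+(K_j\cap U)$. The chain rule therefore gives
$$
H(X\mid X+K_j)\le H(\bar X\mid X+K_j+U)+H\bigl(X\mid\bar X,\,X+(K_j\cap U)\bigr).
$$
Multiply by $c_j$ and sum over $j$. Apply the induction hypothesis in $V/U$ to the first terms, and in each coset of $U$ to the second terms. The total is at most $H(\bar X)+H(X\mid\bar X)=H(X)$.
\end{proof}

\end{document}
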